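# One-Step Regression Suffices for Generative Adversarial Imitation Learning in Online and Offline Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for generative adversarial imitation learning (GAIL) with general function approximation assume either that the transition kernel can be estimated as a distribution, or that a small value class with a closure property is given. We show that neither assumption is needed. Suppose only that, for each fixed bounded function $V$, the predictions $(s,a)\mapsto\mathbb E[V(s')\mid s,a]$ of the candidate kernels form a class of fat-shattering dimension at most $D$. This class may depend arbitrarily on $V$. We prove that the $H$-step value functions then form Bellman-complete classes whose entropy is polynomial in $D$, $H$ and the inverse accuracy. The hypothesis is also necessary for this conclusion. Consequently, polynomially many demonstrations suffice to imitate an arbitrary expert without interaction. With an additional dataset or online interaction, under standard coverage conditions, the number of demonstrations does not depend on the transition class. For linear kernel MDPs with parameters of norm at most $B$, we show that the minimax number of demonstrations is $\widetilde\Theta(H^4B^2/\epsilon^2)$, with no dependence on the dimension.

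## 1 Introduction

In GAIL (Ho and Ermon, 2016), a learner observes expert trajectories and seeks a policy that is nearly as good as the expert for every reward in a given set. Liu et al. (2021) analyzed online and offline GAIL in linear kernel MDPs and left general function approximation open. Later work addressed their question under two kinds of hypotheses.

The first is that the transition class is small as a class of conditional distributions, so that the kernel itself can be estimated (Chang et al., 2021; Li et al., 2025). The second is that the learner is given a small value class that is closed under Bellman backups (Xu et al., 2024), or that contains the value of every policy the algorithm might produce (Moulin et al., 2025). The first asks the learner to predict every detail of the next state. The second assumes the object that is hard to construct.

Linear kernel MDPs have a more primitive property. For each fixed $V$, predicting $V(s')$ is a linear regression, with features that depend on $V$. If the parameter has bounded norm, this regression is easy in any dimension. Yet the kernel cannot be estimated, and the backups of different functions need not lie in any common small class. This suggests the following question:

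> *If every fixed function of the next state can be predicted by supervised learning, can an arbitrary expert be imitated with polynomially many samples?*

The obstacle is a circularity. To approximate $PV$ for unknown $P$ and $V$, one must approximate $V$ under a distribution that depends on $P$, and approximate $P$ against a test function that depends on $V$. Moreover, losing a constant factor per step, in either accuracy or complexity, gives a bound exponential in the horizon.

**Contribution.** We answer the question affirmatively.

- We prove a composition theorem for Markov kernels (Theorem 4.1). One-step learnability implies that the value functions at any horizon form Bellman-complete classes of polynomial complexity. No smoothness, density, eluder dimension or total variation cover is assumed. The main tool is a decomposition of each kernel into a dominated part and a part that stays simple when tested against all functions at once.
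- We deduce polynomial sample complexity for GAIL from demonstrations alone, with an additional dataset, and with online interaction (Theorem 4.2).
- For linear kernel MDPs we determine the dimension-free minimax sample complexity, up to a logarithm (Theorem 4.3).

All results concern sample complexity. The algorithms are not claimed to be computationally efficient, and the exponents in Theorems 4.1 and 4.2 are not optimized.

**Related Works.** A finite model class induces a finite Bellman-complete value class (Chen and Jiang, 2019), and model-based guarantees extend to infinite classes through bracketing or covering (Uehara and Sun, 2022). Value-targeted regression (Ayoub et al., 2020) fits only scalar predictions, but its analysis covers the class uniformly over test functions. Wang et al. (2020) assume that one small class contains the backup of every function. Our hypothesis exchanges these two quantifiers. Realizability of a single value function is insufficient for offline RL (Foster et al., 2022) and for offline imitation (Viano et al., 2026). Behavior cloning needs a small class containing the expert (Foster et al., 2024), which we do not assume. The closest composition theorem we know of is that of Fathollah Pour and Ashtiani (2022), which uses total variation covers.

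Given Theorem 4.1, Algorithms 1 and 2 adapt known methods: the actor-critic scheme of Moulin et al. (2025), Bellman-consistent pessimism (Xie et al., 2021), and optimism under coverability (Jin et al., 2021; Xie et al., 2023). Other borrowed ideas are credited where they are used.

**Notations.** We write $[N]=\{1,\dots,N\}$. The letter $c$ denotes positive absolute constants that may change between occurrences, and $\widetilde O$ hides polylogarithmic factors. Scales $\gamma$ belong to $\{1/2,1/3,\dots\}$, and $\Gamma=\{0,\gamma,\dots,1\}$. The largest measure below both $p$ and $\nu$ is $p\wedge\nu$. We denote by $\mathcal N(\mathcal F,\epsilon,n)$ the number of sup-norm balls of radius $\epsilon$, with arbitrary centers, needed to cover $\mathcal F$ on the worst set of $n$ points. As usual, suprema are assumed measurable. Maxima in the algorithms are assumed attained, although approximate maximizers suffice.

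## 2 Preliminary

### 2.1 Episodic Markov Decision Process

The state space $\mathcal S$ is a measurable space, the action space $\mathcal A$ is finite with $|\mathcal A|\ge2$, and $\mathcal Z=\mathcal S\times\mathcal A$. Episodes have length $H$, start at a state $x$, and follow unknown kernels $P^\star_h$. Let $\mathcal V$ be the set of all measurable $V:\mathcal S\to[0,1]$. For a kernel $P$, write $P_z=P(\cdot\mid z)$ and $PV(z)=\int V\,dP_z$.

Let $\rho_h^\pi$ be the law of $z_h=(s_h,a_h)$ under a policy $\pi$, and let $J(\pi,r)=\mathbb E_\pi\sum_h r_h(z_h)$. The learner outputs a mixture of Markov policies, one of which is drawn at the start of the episode.

### 2.2 Generative Adversarial Imitation Learning

The expert $\pi^{\rm E}$ may be stochastic, history-dependent and suboptimal. The learner receives a set $\mathbb D^{\rm E}$ of $N_1$ independent expert trajectories, whose average return under $r$ is $\widetilde J(r)$. Given a class $\mathscr R$ of functions $\mathcal Z\to[0,1]$, the goal is to minimize

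$$\mathrm{Gap}(\pi)=\sup_{r\in\mathscr R^H}\big[J(\pi^{\rm E},r)-J(\pi,r)\big].$$

The learner may also have an additional dataset $\mathbb D^{\rm A}$, independent of $\mathbb D^{\rm E}$, of $N_2$ i.i.d. trajectories with marginals $\rho_h^{\rm A}$. In the online setting it may instead run episodes in the MDP. Rewards are never observed.

### 2.3 General Function Approximation

A class $\mathcal F$ *$\gamma$-shatters* a finite set $X$ with thresholds $t\in\mathbb R^X$ if for every $b\in\{\pm1\}^X$ some $f\in\mathcal F$ satisfies $b_z(f(z)-t_z)\ge\gamma$ for all $z\in X$. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal F)$. Finiteness at every scale characterizes distribution-free uniform convergence (Alon et al., 1997).

**Assumption 2.1 (One-Step Learnability).** The kernels $P_h^\star$ belong to a known class $\mathscr P$. With $\mathscr PV=\{PV:P\in\mathscr P\}$, the following quantity is finite for every $\gamma$:

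$$D(\gamma)=\max\Big\{1,\ \mathrm{fat}_\gamma(\mathscr R),\ \sup_{V\in\mathcal V}\mathrm{fat}_\gamma(\mathscr PV)\Big\}.$$

The last term is at most $\log_2N$ if $\mathscr P$ has a total variation cover of size $N$ and radius $\gamma/2$, uniformly in $z$. It is $O(d+\log|\Phi|)$ for rank-$d$ MDPs with features in a finite class $\Phi$ and arbitrary next-state measures. It is at most $B^2/\gamma^2$ in the following model, normalized as in Zhou et al. (2021).

**Assumption 2.2 (Linear Kernel MDP).** There are known $\mathbb R^d$-valued signed measures $\phi_z$ such that $\phi_V(z)=\int V\,d\phi_z$ has Euclidean norm at most $1$ for all $V\in\mathcal V$. The kernels are $P^\star_h(\cdot\mid z)=\theta_h^\top\phi_z$ with $\|\theta_h\|_2\le B$, where $B\ge2$. Every member of $\mathscr R$ equals $\mu^\top\psi$ with $\|\mu\|_2\le B$, where $\psi$ is known and $\|\psi(z)\|_2\le1$.

For example, let $\mathcal S=[d]^2$, and let state $(i,j)$ move to $(i,j')$ with $j'$ uniform on an unknown half of $[d]$. These kernels satisfy Assumption 2.2 with $B=2$ and $\phi_V=(V(i,j')/\sqrt d)_{j'}$. However, they have total variation entropy $\Omega(d)$, and $\bigcup_V\mathscr PV$ shatters $d$ points.

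A *model* is $\omega=(P_h^\omega,r_h^\omega)_{h\in[H]}\in\Omega=(\mathscr P\times\mathscr R)^H$. Let $\diamond$ be either a Markov policy $\pi$ or the symbol $*$. Starting from $V_{H+1}^{\omega,\diamond}=0$, define

$$Q_h^{\omega,\diamond}=r_h^\omega+P_h^\omega V_{h+1}^{\omega,\diamond},\qquad V_h^{\omega,\pi}(s)=\sum_a\pi_h(a\mid s)Q_h^{\omega,\pi}(s,a),\qquad V_h^{\omega,*}(s)=\max_aQ_h^{\omega,*}(s,a).$$

Set $\mathcal Q_h^\diamond=\{Q_h^{\omega,\diamond}:\omega\in\Omega\}$. Since $\Omega$ is a product, the true Bellman operator of $\diamond$ maps $\mathcal Q_{h+1}^\diamond$ into $\mathcal Q_h^\diamond$ for every reward in $\mathscr R$. Thus these classes are Bellman complete. The question is how large they are.

## 3 Algorithm

In all three algorithms, the adversary chooses transitions as well as rewards. For a batch of trajectories with empirical mean $\widehat{\mathbb E}$, define the excess regression loss (Antos et al., 2008)

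$$\widehat{\mathcal E}_h^\diamond(\omega)=\widehat L_h(P_h^\omega,V_{h+1}^{\omega,\diamond})-\inf_{P\in\mathscr P}\widehat L_h(P,V_{h+1}^{\omega,\diamond}),\qquad \widehat L_h(P,V)=\widehat{\mathbb E}\big(PV(z_h)-V(s_{h+1})\big)^2.$$

Given $\gamma$, batches have size $n_\gamma=\widetilde O(HD(\gamma)^6\gamma^{-4})$, and $\beta=c_0H^3\gamma$. Both are fixed by Lemma 6.1.

### 3.1 Offline GAIL

**Algorithm 1.** Let $\pi^1$ be uniform and $\alpha=H^{-1}\sqrt{8\log|\mathcal A|/K}$. For $k=1,\dots,K$:

1. *Model update.* Use one of the following rules.
   - Without $\mathbb D^{\rm A}$, take a fresh batch from $\mathbb D^{\rm E}$. Let $\omega^k$ maximize $\widehat{\mathbb E}\sum_h[Q_h^{\omega,\pi^k}(z_h)-V_h^{\omega,\pi^k}(s_h)]$.
   - With $\mathbb D^{\rm A}$, take a fresh batch from it. Let $\omega^k$ maximize $\widetilde J(r^\omega)-V_1^{\omega,\pi^k}(x)$ subject to $\widehat{\mathcal E}_h^{\pi^k}(\omega)\le\beta$ for all $h$.
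2. *Policy update.* Set $\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp(\alpha Q_h^{\omega^k,\pi^k}(s,a))$.

### 3.2 Online GAIL

**Algorithm 2.** Run $T$ epochs of $T'$ rounds each, where $T$ divides $T'$. At the start of epoch $t$, choose a smallest $4\gamma$-net $\mathscr R_t\subset\mathscr R$ in sup-norm on all state-action pairs seen so far, including those in $\mathbb D^{\rm E}$. Restart exponential weights on $\mathscr R_t^H$. In round $k$:

1. Let $r^k$ be the mean reward under the current weights.
2. Among models with reward $r^k$, let $\omega^k$ maximize $V_1^{\omega,*}(x)$ subject to $\widehat{\mathcal E}_h^*(\omega)\le\beta$ for every $h$ on every earlier batch.
3. Collect a batch with the greedy policy $\pi^k$ of $\omega^k$.
4. Update the weights with gains $g^k(r)=\widetilde J(r)-\widehat{\mathbb E}\sum_hr_h(z_h)$, computed on this batch.

### 3.3 Offline GAIL in Linear Kernel MDPs

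The last algorithm keeps a distribution over parameters $w=(\tilde\theta_h,\tilde\mu_h)_{h\in[H]}\in\mathbb R^{2dH}$, which need not define valid kernels. Set

$$\eta=\frac{\epsilon}{732H},\qquad\lambda=4\log\frac{2H}{\eta},\qquad\sigma^2=\frac1{17H\lambda},\qquad f(q)=q-12\eta q^2.$$

**Algorithm 3.** Let $p^1=N(0,\sigma^2I)$. For $k=1,\dots,N_1$:

1. *Policy update.* Set $v_{H+1}^w=0$. For $h=H,\dots,1$, define
$$q_h^w=\mathrm{clip}_{[-2,2]}\big(\tilde\mu_h^\top\psi/H+\tilde\theta_h^\top\phi_{v_{h+1}^w}\big),\quad \pi_h^k(s)\in\arg\max_a\mathbb E_{w\sim p^k}f(q_h^w(s,a)),\quad v_h^w(s)=q_h^w(s,\pi_h^k(s)).$$
2. *Model update.* On the $k$-th demonstration, compute $G^k(w)=\sum_h[f(q_h^w(z_h))-f(v_h^w(s_h))]$. Set $p^{k+1}(dw)\propto(1+\eta G^k(w))\,p^k(dw)$.

Responding greedily to weighted hypotheses follows Syed and Schapire (2007) and Joshi et al. (2025). The update is that of Cesa-Bianchi et al. (2007). The Gaussian prior comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002; Neyshabur et al., 2018). The quadratic term in $f$ will cancel the variance of the transitions.

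Each algorithm outputs the uniform mixture $\widehat\pi$ of its policies $\pi^k$.

## 4 Main Results

### 4.1 Analysis of the Value Classes

**Theorem 4.1 (Composition).** Let $D=D(\gamma)$. For every $\diamond$, $h\in[H]$ and $n\ge1$,

$$\log\mathcal N\big(\mathcal Q_h^\diamond,\,20H^2\gamma,\,n\big)\le cH^3D^6\gamma^{-2}\log^4(nHD|\mathcal A|/\gamma).$$

In particular, $\mathrm{fat}_{21H^2\gamma}(\mathcal Q_h^\diamond)=\widetilde O(H^3D^6\gamma^{-2})$.

*Proof.* See §5. ∎

The hypothesis on $\mathscr P$ is necessary for a bound of this kind. If $H\ge2$ and $\mathscr R$ consists of the two rewards $0$ and $(s,a)\mapsto V(s)$, then $\mathscr PV\subset\mathcal Q_{H-1}^\diamond$. Hence the complexity of the value classes is bounded in terms of the complexity of the reward class if and only if $\mathscr P$ is one-step learnable.

### 4.2 Analysis of Offline and Online GAIL

Let $N_{\mathscr R}=\widetilde O\big(H^2\epsilon^{-2}(1+\mathrm{fat}_{c\epsilon/H}(\mathscr R))\big)$. This quantity does not involve $\mathscr P$.

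**Theorem 4.2 (General Function Approximation).** Let Assumption 2.1 hold and $\epsilon,\xi\in(0,1)$. In each case below, $\mathrm{Gap}(\widehat\pi)\le\epsilon$ with probability at least $1-\xi$.

1. **Demonstrations alone.** Run Algorithm 1 with $\gamma\asymp\epsilon/H^3$. It uses $N_1=\widetilde O(H^5D(\gamma)^6\gamma^{-4}\epsilon^{-2})$ demonstrations.
2. **Additional dataset.** Suppose $\rho_h^{\pi^{\rm E}}\le C\rho_h^{\rm A}$ for all $h$. Run Algorithm 1 with $\gamma\asymp\epsilon^2/(CH^5)$. It uses $N_1=N_{\mathscr R}$ and $N_2=\widetilde O(H^5D(\gamma)^6\gamma^{-4}\epsilon^{-2})$.
3. **Online interaction.** Suppose $\mathscr R$ is convex, and there are unknown probability measures $\bar\rho_h$ with $\rho_h^\pi\le C\bar\rho_h$ for all Markov $\pi$. Run Algorithm 2 with $T=\widetilde O(C^2H^4/\epsilon^2)$, $\gamma\asymp\epsilon^2/(CH^5\log(1+T))$ and $T'=T+\widetilde O(H^3D(\gamma)/\epsilon^2)$. It uses $N_1=N_{\mathscr R}$ and $TT'n_\gamma$ episodes.

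*Proof.* See §6.1. ∎

Case 1 needs no coverage condition and no assumption on the expert. Cases 2 and 3 show that the entire cost of unknown dynamics can be paid with non-expert data.

### 4.3 Analysis of Linear Kernel MDPs

**Theorem 4.3 (Dimension-Free Minimax Rate).**

1. Under Assumption 2.2, for $\epsilon,\xi\in(0,1)$, Algorithm 3 satisfies $\mathrm{Gap}(\widehat\pi)\le\epsilon$ with probability at least $1-\xi$ whenever
$$N_1\ge c\,\epsilon^{-2}\big(H^4B^2\log(2H/\epsilon)+H^2\log(1/\xi)\big).$$
2. Let $H\ge3$ and $B\ge2$. For every learner that uses only $N_1$ demonstrations, some instance of Assumption 2.2 with $d=4N_1+1$ and two actions has
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge c\min\{H,\ H^2B/\sqrt{N_1}\}.$$

*Proof.* See §6.2. ∎

Taking $\xi=\epsilon/H$ gives the minimax sample complexity $\widetilde\Theta(H^4B^2/\epsilon^2)$ for $\epsilon$ below an absolute constant. From demonstrations alone, Liu et al. (2021) obtain a gap of $\widetilde O(H^2d^{3/2}N_1^{-1/2})$ in their normalization, with constants that depend on the volume of $\mathcal S$ and the regularity of the features. Part 1 depends on none of these, nor on $|\mathcal A|$ or an information gain. Dimension-dependent bounds can still be better when $d$ is small.

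## 5 Proof: Analysis of the Value Classes

Fix $\gamma$, and put $D=D(\gamma)$ and $m=D+1$. We use two lemmas.

The first passes from shattering to covering with only an additive loss of scale. It follows Aiyer et al. (2026) and the disambiguation argument of Alon et al. (2021).

**Lemma 5.1.** If $\mathcal F$ is $[0,1]$-valued and $\mathrm{fat}_\alpha(\mathcal F)\le u$ with $\alpha>0$ and $u\ge1$, then $\log\mathcal N(\mathcal F,\alpha+\gamma,n)\le cu\log^2(n/\gamma)$.

*Proof.* See Appendix A.1. ∎

The second lets each kernel use its own test function, provided the function is supported on a small set. Its proof glues these functions into one, in the spirit of the disjointification lemma of Rosenthal (1970).

**Lemma 5.2 (Gluing).** For each $X\subset\mathcal Z$ with $|X|=m$, there is a measure $\nu_X$ on $\mathcal S$ of total mass at most $M=(2/\gamma)^{cm}$ such that

$$\mathcal W_X=\{PW:\ P\in\mathscr P,\ W\in\mathcal V,\ \nu_X(W>0)\le m\}$$

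does not $3\gamma$-shatter $X$.

*Proof.* See Appendix A.2. ∎

### 5.1 Decomposition of the Transition Class

For a set $Z$ of $n$ points, summing $\nu_X$ over all $X\subset Z$ gives mass about $n^mM$. Iterating this would multiply $\log n$ by $m$ at each step. The next proposition keeps the mass nearly linear in $n$, by letting the measure depend on $P$ through a short description.

**Proposition 5.3 (Decomposition).** Let $Z\subset\mathcal Z$ have $n$ points. One can assign to each $P\in\mathscr P$ a measure $\nu^P$ on $\mathcal S$ so that:

1. the map $P\mapsto\nu^P$ takes at most $\exp(cD^4\gamma^{-2}\log^2(2n))$ values;
2. $\nu^P(\mathcal S)\le n\log(2n)\,(2/\gamma)^{cD}$;
3. the class $\mathcal W=\{PW:P\in\mathscr P,\ W\in\mathcal V,\ \nu^P(W>0)\le\gamma\}$, restricted to $Z$, has $\mathrm{fat}_{12\gamma}\le D$.

*Proof.* If $n<m$, take $\nu^P=0$. Otherwise, fix the measures $\nu_X$ once for the whole class, and consider one kernel $P$.

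**Step 1: a few points span all others.** For $|I|=m-1$ and $z\notin I$, say that $I$ *spans* $z$ if, for every measurable $A$,

$$P_z(A)\le\nu_{I\cup\{z\}}(A)+\frac m\gamma\sum_{i\in I}P_i(A)+7\gamma.$$

Every $X$ of size $m$ contains a point $z$ spanned by $X\setminus\{z\}$. Suppose not. Then each $z\in X$ has a set $A_z$ violating the inequality, so

$$P_z(A_z)>7\gamma,\qquad\nu_X(A_z)\le1,\qquad P_i(A_z)\le\gamma/m\quad(i\in X\setminus\{z\}).$$

For $b\in\{\pm1\}^X$, let $W_b$ be the indicator of $\bigcup_{z:b_z=1}A_z$. Then $PW_b\in\mathcal W_X$. Moreover, $PW_b(z)\ge7\gamma$ if $b_z=1$, and $PW_b(z)\le\gamma$ otherwise. This contradicts Lemma 5.2.

We now count, as in sampling algorithms for linear programming (Clarkson, 1995). If $Y\subset Z$ has $y\ge m$ points, some $I\subset Y$ spans at least $\binom ym/\binom y{m-1}=(y-m+1)/m$ points of $Y\setminus I$. Removing $I$ and those points leaves at most $(1-1/m)y$ points. Repeat until fewer than $m$ points remain, and put these in one last set of size $m-1$. This gives sets $I_1,\dots,I_k$, with $k\le\lceil m\log n\rceil+1$, such that each point of $Z$ belongs to or is spanned by one of them. Define

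$$\nu'=\sum_{l\le k}\sum_{z\in Z\setminus I_l}\nu_{I_l\cup\{z\}},\qquad p=\frac m\gamma\sum_{l\le k}\sum_{i\in I_l}P_i.$$

Then $\nu'(\mathcal S)\le knM$, $p(\mathcal S)\le km^2/\gamma$, and

$$P_z(A)\le\nu'(A)+p(A)+7\gamma\qquad\text{for all }z\in Z\text{ and all measurable }A.\tag{5.1}$$

**Step 2: a few local measures capture the overlap with $p$.** The measure $p$ may have no short description, but its mass is small. Start with $\nu''=0$. While some $X\subset Z$ of size $m$ satisfies

$$(p\wedge(\nu''+\nu_X))(\mathcal S)>(p\wedge\nu'')(\mathcal S)+\gamma,$$

add $\nu_X$ to $\nu''$. This stops after at most $km^2/\gamma^2$ additions. At that point, $p\wedge(\nu''+\nu_X)-p\wedge\nu''$ is a nonnegative measure of mass at most $\gamma$ for every such $X$. Hence

$$(p\wedge\nu_X)(A)\le\nu''(A)+\gamma\qquad\text{for all such }X\text{ and all measurable }A.\tag{5.2}$$

Set $\nu^P=\nu'+\nu''$. It is determined by two lists containing at most $2km^3/\gamma^2$ points of $Z$ in total. Its mass is at most $(kn+km^2/\gamma^2)M$. This proves claims 1 and 2.

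**Step 3: the remainder is simple.** Fix $X\subset Z$ of size $m$ and a pair $(P,W)$ with $\nu^P(W>0)\le\gamma$. For $z\in X$, let $G_z$ be the positive set in a Hahn decomposition of $P_z-\nu_X$. Then $\nu_X(G_z)\le P_z(G_z)\le1$. With $G=\bigcup_{z\in X}G_z$, it follows that $P(W\mathbf 1_G)\in\mathcal W_X$.

Let $A=\{W>0\}\setminus G$. On $A$ we have $P_z\le\nu_X$ for all $z\in X$. Partition $A$ into $A_1$, on which $p\le\nu_X$, and $A_2$, on which $\nu_X\le p$. Applying (5.1) to $A_1$ and then (5.2) gives

$$P_z(A)\le\nu'(A_1)+p(A_1)+7\gamma+\nu_X(A_2)\le\nu'(A)+(p\wedge\nu_X)(A)+7\gamma\le\nu^P(A)+8\gamma\le9\gamma.$$

Thus every member of $\mathcal W$ is within $9\gamma$ on $X$ of a member of $\mathcal W_X$. By Lemma 5.2, $\mathcal W$ cannot $12\gamma$-shatter $X$. ∎

### 5.2 Proof of Theorem 4.1

*Proof.* Fix $\diamond$ and write $q_h^\omega=Q_h^{\omega,\diamond}/H$ and $v_h^\omega=V_h^{\omega,\diamond}/H$, with $q_{H+1}^\omega=0$. These functions take values in $[0,1]$.

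Fix a step $h_0$ and a set of $n$ points. Choose $\Omega_0\subset\Omega$ of size $F\le(1+1/\gamma)^n$ whose functions $q_{h_0}^\omega$ form a $\gamma$-net of the whole class on these points. Put

$$\epsilon_h=19\gamma(H+1-h),\qquad u=\lceil c_1D\log^2(D/\gamma)\rceil.$$

Here $c_1$ is large enough that $2^u>\exp(3cD\log^2(u/\gamma))$ for the constant $c$ of Lemma 5.1. With the constant $c$ of Proposition 5.3, define

$$n_{h_0}=n,\qquad n_{h+1}=|\mathcal A|\Big\lceil n_h\log(2n_h)(2/\gamma)^{cD}\,4^u\gamma^{-1}\log(2F^2)\Big\rceil.$$

The numbers $\ell_h=\log(2n_h)$ satisfy $\ell_{h+1}\le\ell_h+\log\ell_h+c(u+\log(n|\mathcal A|))$. By induction, they are all at most $\ell=cH(u+\log(nH|\mathcal A|))$. Set $E=cD^4\gamma^{-2}\ell^2$.

**Claim.** For $h_0\le h\le H+1$ and every $Z$ with $|Z|\le n_h$, the set $\Omega_0$ has a partition into at most $e^{(H+1-h)E}$ parts such that $|q_h^\omega-q_h^{\omega'}|\le2\epsilon_h$ on $Z$ whenever $\omega,\omega'$ lie in the same part.

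The claim is trivial for $h=H+1$. Assume it for $h+1$, and apply Proposition 5.3 to $Z$. We refine the partition three times.

**First refinement.** Group the models by the value of $\nu^{P_h^\omega}$. Fix a group, with common measure $\nu$.

**Second refinement.** For $\omega,\omega'\in\Omega_0$, let

$$A_{\omega,\omega'}=\{s:|v_{h+1}^\omega(s)-v_{h+1}^{\omega'}(s)|>2\epsilon_{h+1}\}.$$

Some set $S'$ of at most $\lceil\nu(\mathcal S)4^u\gamma^{-1}\log(2F^2)\rceil$ states meets every $A_{\omega,\omega'}$ whose $\nu$-measure exceeds $\gamma4^{-u}$. Indeed, by a union bound, an independent sample of that size from $\nu/\nu(\mathcal S)$ does so with positive probability. If $\nu=0$, take $S'=\emptyset$.

Refine the group by the induction hypothesis on $S'\times\mathcal A$, which has at most $n_{h+1}$ points. Averaging and maximizing over actions are both $1$-Lipschitz in sup-norm. So if $\omega,\omega'$ lie in the same resulting part, then $A_{\omega,\omega'}$ misses $S'$, and therefore

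$$\nu(A_{\omega,\omega'})\le\gamma4^{-u}.\tag{5.3}$$

**Third refinement.** We show that the functions $q_h^\omega$ of one part cannot $(\epsilon_{h+1}+18\gamma)$-shatter a set $Y\subset Z$ of size $u$. Suppose that they do, and index the $2^u$ witnessing models by their sign patterns $b$. Let $A=\bigcup_{b,b'}A_{b,b'}$. By (5.3), $\nu(A)\le\gamma$. Define

$$U=\tfrac12\big(\max_bv_{h+1}^b+\min_bv_{h+1}^b\big)\mathbf 1_{A^c},\qquad W^b=v_{h+1}^b\mathbf 1_A.$$

Then $|v_{h+1}^b-U-W^b|\le\epsilon_{h+1}$ everywhere, so

$$\big|q_h^b-r_h^b/H-P_h^bU-P_h^bW^b\big|\le\epsilon_{h+1}.$$

The function $U\in\mathcal V$ is the same for all $b$. Thus $r_h^b\in\mathscr R$, $P_h^bU\in\mathscr PU$ and $P_h^bW^b\in\mathcal W$. By Lemma 5.1, these three classes have covers on $Y$ of radii $2\gamma$, $2\gamma$ and $13\gamma$, each of size at most $\exp(cD\log^2(u/\gamma))$.

By the choice of $u$, two distinct patterns $b,b'$ share all three centers. Then $|q_h^b-q_h^{b'}|\le2\epsilon_{h+1}+34\gamma$ on $Y$. But shattering requires a difference of at least $2\epsilon_{h+1}+36\gamma$ at a point where $b$ and $b'$ differ. This is a contradiction.

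Lemma 5.1 now covers this part on $Z$ by $\exp(cu\log^2(n_h/\gamma))$ balls of radius $\epsilon_{h+1}+19\gamma=\epsilon_h$. Refine accordingly. The first and third refinements together multiply the number of parts by at most $e^E$, which proves the claim.

Apply the claim at $h_0$ and take coordinatewise midpoints within each part. This gives a cover of radius $19H\gamma+\gamma\le20H\gamma$ and size at most $e^{HE}$. Multiplying by $H$ proves the entropy bound. Finally, if $n$ points are $21H^2\gamma$-shattered, any cover of radius $20H^2\gamma$ has at least $2^n$ elements. This gives the bound on the fat-shattering dimension. ∎

## 6 Proof: Analysis of the Algorithms

### 6.1 Proof of Theorem 4.2

**Lemma 6.1 (Uniform Deviation).** There is an absolute constant $c_0$ with the following property. Fix $\diamond$, and draw $n_\gamma=\widetilde O(HD(\gamma)^6\gamma^{-4})$ i.i.d. trajectories with marginals $\rho_h$. With probability at least $1-\xi'$, for all $h$, $\omega\in\Omega$ and $r,r'\in\mathscr R$:

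- (a) $\big|(\widehat{\mathbb E}-\mathbb E)[Q_h^{\omega,\diamond}(z_h)-V_h^{\omega,\diamond}(s_h)]\big|\le c_0H^2\gamma$;
- (b) $\big|\widehat{\mathcal E}_h^\diamond(\omega)-\|(P_h^\omega-P_h^\star)V_{h+1}^{\omega,\diamond}\|_{L_2(\rho_h)}^2\big|\le\beta=c_0H^3\gamma$;
- (c) the empirical means of $r(z_h)$ and $|r-r'|(z_h)$ are within $c_0\gamma$ of their expectations.

Also, if $N_1=N_{\mathscr R}$, then $\delta:=\sup_{r\in\mathscr R^H}|\widetilde J(r)-J(\pi^{\rm E},r)|\le\epsilon/8$ with probability at least $1-\xi/2$.

*Proof.* See Appendix A.3. ∎

The next lemma is the potential argument of Xie et al. (2023).

**Lemma 6.2.** Let $\rho^1,\dots,\rho^T$ and $\bar\rho$ be probability measures with $\rho^t\le C\bar\rho$. Suppose that $|f^t|\le H$ and $\int(f^t)^2d\rho^j\le\Delta$ for all $j<t$. Then

$$\frac1T\sum_t\int|f^t|\,d\rho^t\le\sqrt{2C\log(1+T)\,(\Delta+CH^2/T)}.$$

*Proof.* See Appendix A.4. ∎

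*Proof of Theorem 4.2.* Apply Lemma 6.1 to each batch conditionally on the past, with $\diamond=\pi^k$ offline and $\diamond=*$ online. Take a union bound, and work on the resulting event.

For a model $\omega$, let $A^k(\omega)=\mathbb E_{\pi^{\rm E}}\sum_h[Q_h^{\omega,\pi^k}(z_h)-V_h^{\omega,\pi^k}(s_h)]$. Telescoping along an expert trajectory gives

$$J(\pi^{\rm E},r^\omega)-V_1^{\omega,\pi^k}(x)=A^k(\omega)+\sum_h\mathbb E_{\pi^{\rm E}}\big[(P_h^\star-P_h^\omega)V_{h+1}^{\omega,\pi^k}(z_h)\big].\tag{6.1}$$

In Algorithm 1, take $K=\lceil4H^4\log|\mathcal A|/\epsilon^2\rceil$. The regret bound of exponential weights, applied at each step and state, gives

$$\frac1K\sum_kA^k(\omega^k)\le H^2\sqrt{\log|\mathcal A|/K}\le\epsilon/2.\tag{6.2}$$

Fix any $r\in\mathscr R^H$ and write $\omega_r=(P^\star,r)$.

**Case 1.** By (6.1), Lemma 6.1(a) and the choice of $\omega^k$,

$$J(\pi^{\rm E},r)-J(\pi^k,r)=A^k(\omega_r)\le A^k(\omega^k)+2c_0H^3\gamma.$$

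Average over $k$ and use (6.2). The algorithm consumes $Kn_\gamma$ trajectories.

**Case 2.** By Lemma 6.1(b), $\omega_r$ is feasible, and the squared prediction error of $\omega^k$ under $\rho_h^{\rm A}$ is at most $2\beta$. The choice of $\omega^k$, identity (6.1) and the Cauchy–Schwarz inequality give

$$J(\pi^{\rm E},r)-J(\pi^k,r)\le J(\pi^{\rm E},r^{\omega^k})-V_1^{\omega^k,\pi^k}(x)+2\delta\le A^k(\omega^k)+H\sqrt{2C\beta}+2\delta.$$

Average over $k$ and use (6.2).

**Case 3.** Let $R=cH\sqrt{C\log(1+T)(H^3\gamma+CH^2/T)}$, and write $\mathrm{avg}$ for the average over all rounds.

By convexity, $r^k\in\mathscr R^H$. The model $(P^\star,r^k)$ is feasible, so $J(\pi^{\rm E},r^k)\le V_1^{\omega^k,*}(x)$. Put $f_h^k=(P_h^{\omega^k}-P_h^\star)V_{h+1}^{\omega^k,*}$. Since $\pi^k$ is greedy, telescoping gives

$$V_1^{\omega^k,*}(x)-J(\pi^k,r^k)=\sum_h\mathbb E_{\pi^k}f_h^k(z_h).$$

By Lemma 6.1(b), $\mathbb E_{\pi^j}f_h^k(z_h)^2\le2\beta$ for all $j<k$. Applying Lemma 6.2 to each block of $T$ consecutive rounds yields

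$$\mathrm{avg}\,\big[J(\pi^{\rm E},r^k)-J(\pi^k,r^k)\big]\le R.\tag{6.3}$$

Let $\hat r^t\in\mathscr R_t^H$ be the net element representing $r$ in epoch $t$. By Lemma 6.1(c), $\mathbb E_{\pi^j}|r_h-\hat r_h^t|(z_h)\le c\gamma$ for every round $j$ of an earlier epoch. The same bound holds for the square. Apply Lemma 6.2 to the $T$ epoch-averaged occupancy measures. With $t(k)$ the epoch of round $k$, this gives

$$\mathrm{avg}\sum_h\mathbb E_{\pi^k}|r_h-\hat r_h^{t(k)}|(z_h)\le R.\tag{6.4}$$

The gains $g^k$ are linear and lie in $[-H,H]$, and $\log|\mathscr R_t^H|=\widetilde O(HD(\gamma))$ by Lemma 5.1. Exponential weights therefore guarantees

$$\mathrm{avg}\,\big[g^k(\hat r^{t(k)})-g^k(r^k)\big]\le\widetilde O\big(\sqrt{H^3D(\gamma)/T'}\big).\tag{6.5}$$

Finally, $|\widetilde J(r)-\widetilde J(\hat r^t)|\le4H\gamma$, and $g^k$ is uniformly within $\delta+c_0H\gamma$ of $J(\pi^{\rm E},\cdot)-J(\pi^k,\cdot)$. Combining these facts with (6.3)–(6.5),

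$$\mathrm{Gap}(\widehat\pi)\le2\delta+2R+cH\gamma+\widetilde O\big(\sqrt{H^3D(\gamma)/T'}\big).$$

This is at most $\epsilon$ for the stated parameters. ∎

### 6.2 Proof of Theorem 4.3

For a reward $r$ with parameters $(\mu_h)$, let $p_r$ be the Gaussian with mean $(\theta_h,\mu_h)_h$ and covariance $\sigma^2I$. Then $\mathrm{KL}(p_r\|p^1)\le HB^2/\sigma^2=17\lambda H^2B^2$.

**Lemma 6.3 (Perturbed Values).** Fix a deterministic Markov policy $\pi$. Define $G(w)$ as in Algorithm 3, with $\pi$ in place of $\pi^k$. If $w\sim p_r$ is independent of the expert trajectory, then

$$\mathbb E[G-2\eta G^2]\ge\frac{J(\pi^{\rm E},r)-J(\pi,r)}H-366\eta.$$

*Proof.* See Appendix A.5. ∎

**Upper bound.** Since $\eta\le1/(48H)$, we have $|\eta G^k|\le\eta(4H+1)\le1/2$. The greedy choice of $\pi^k$ gives $\mathbb E_{w\sim p^k}G^k(w)\le0$ on every trajectory. Hence $\Pi(w)=\prod_k(1+\eta G^k(w))$ satisfies $\int\Pi\,dp^1\le1$.

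For fixed $w$, let $a_k(w)$ be the conditional mean of $\eta G^k-2\eta^2(G^k)^2$ given the first $k-1$ demonstrations. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. So $e^{a_k}/(1+\eta G^k)$ has conditional mean at most $1$. By Fubini's theorem and Markov's inequality, with probability at least $1-\xi$,

$$\int e^{\sum_ka_k}\,\Pi^{-1}\,dp^1\le1/\xi.$$

On this event, the Cauchy–Schwarz inequality gives $\int e^{\frac12\sum_ka_k}dp^1\le\xi^{-1/2}$. By the Donsker–Varadhan inequality, simultaneously for all $r$,

$$\sum_k\mathbb E_{w\sim p_r}a_k(w)\le2\,\mathrm{KL}(p_r\|p^1)+\log(1/\xi).$$

Applying Lemma 6.3 to each term gives

$$\frac{\mathrm{Gap}(\widehat\pi)}H\le366\eta+\frac{34\lambda H^2B^2+\log(1/\xi)}{\eta N_1}.$$

The first term equals $\epsilon/(2H)$. The second is at most $\epsilon/(2H)$ for the stated $N_1$.

**Lower bound.** We adapt the construction of Rajaraman et al. (2020). Take $n=2N_1$ live states, including $x$, and an absorbing state $\bot$. The reward is $1$ on live states and $0$ at $\bot$. Let $\mathrm U$ be uniform on the live states, and set $\Delta=\min\{1/H,B/(2\sqrt n)\}$.

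Draw independent uniform bits $b_{h,i}$. At step $h$ and live state $i$, action $b_{h,i}$ leads to $\mathrm U$. The other action leads to $(1-\Delta)\mathrm U+\Delta\delta_\bot$. The expert plays $b_{h,i}$ and has return $H$.

To verify Assumption 2.2, let $P^0$ send live states to $\mathrm U$ and fix $\bot$. Let $e_z\in\mathbb R^{2n}$ be the coordinate vector of a live pair $z$, with $e_z=0$ at $\bot$. Set

$$\phi_z=2^{-1/2}\big(P_z^0,\ e_z(\delta_\bot-\mathrm U)\big),\qquad\theta_h=\sqrt2\,\big(1,\ (\Delta\mathbf 1\{a\ne b_{h,i}\})_{i,a}\big).$$

Then $\|\phi_V\|_2\le1$ and $\|\theta_h\|_2^2=2+2n\Delta^2\le B^2$. The reward needs only one coordinate.

At a step $h\ge2$, condition on the data and on the learner being alive. Its state is uniform, so with probability at least $1/2$ it does not appear at step $h$ of any demonstration. Its bit is then independent of everything the learner has seen. The learner is therefore absorbed with probability at least $\Delta/4$. Averaging over the bits,

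$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\sum_{h=3}^H\big(1-(1-\Delta/4)^{h-2}\big)\ge cH^2\Delta.$$

Some choice of the bits attains this bound. ∎

## 7 Conclusion

The ability to predict each fixed function of the next state yields Bellman-complete value classes of polynomial complexity. It therefore suffices for online and offline GAIL with general transitions and rewards, even when the kernel cannot be estimated. In linear kernel MDPs, imitation has the dimension-free sample complexity $\widetilde\Theta(H^4B^2/\epsilon^2)$. The optimal exponents in Theorem 4.1 remain open.

## A Proofs of Supporting Lemmas

### A.1 Proof of Lemma 5.1

Order the points as $z_1,\dots,z_n$. For $\mathcal G\subset\mathcal F$, let $\Psi_i(\mathcal G)$ count the pairs $(X,t)$, with $X\subset\{z_i,\dots,z_n\}$ and $t\in\Gamma^X$, such that $\mathcal G$ $\alpha$-shatters $X$ with thresholds $t$. The empty pair counts exactly when $\mathcal G\ne\emptyset$. Then $\Psi_1(\mathcal F)\le(1+n|\Gamma|)^u$.

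For $t\in\Gamma$, let $\mathcal G_t^\pm=\{g\in\mathcal G:\pm(g(z_i)-t)\ge\alpha\}$. A pair counted for either subclass is counted for $\mathcal G$. A pair counted for both can also be extended by $(z_i,t)$. Therefore

$$\Psi_{i+1}(\mathcal G_t^+)+\Psi_{i+1}(\mathcal G_t^-)\le\Psi_i(\mathcal G).$$

To encode $f\in\mathcal F$, scan the points, starting with $\mathcal G=\mathcal F$. At $z_i$, predict the least $t\in\Gamma$ with $\Psi_{i+1}(\mathcal G_t^+)\le\Psi_i(\mathcal G)/2$. It exists because $\mathcal G_1^+=\emptyset$. There are two kinds of mistakes.

- If $f(z_i)>t+\alpha+\gamma$, replace $\mathcal G$ by $\mathcal G_t^+$.
- If $f(z_i)<t-\alpha-\gamma$, then $t\ge\gamma$. Replace $\mathcal G$ by $\mathcal G_{t-\gamma}^-$. By minimality of $t$ and the display, its count is at most $\Psi_i(\mathcal G)/2$.

The class $\mathcal G$ always contains $f$, and each mistake halves the count. So there are at most $u\log_2(1+n|\Gamma|)$ mistakes. Record the position and direction of each mistake, together with the value of $f$ there rounded to $\Gamma$. This record determines the whole run, and hence $f$ to within $\alpha+\gamma$. Counting the records proves the lemma. ∎

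### A.2 Proof of Lemma 5.2

Fix $t\in\Gamma^X$. Say that $(P,W)\in\mathscr P\times\mathcal V$ *realizes* $b\in\{\pm1\}^X$ if $b_z(PW(z)-t_z)\ge2\gamma$ for all $z\in X$. Put $q=m2^m/\gamma$ and $L=q2^m$. Let $b^1,\dots,b^L$ list each pattern $q$ times.

For $j=1,2,\dots,L$, try to choose a pair $(P^j,W^j)$ that realizes $b^j$ and whose support $A_j=\{W^j>0\}$ satisfies $\nu^j(A_j)\le m$, where

$$\nu^j=\frac{mL}\gamma\sum_{i<j}\sum_{z\in X}P_z^i.$$

Suppose that all $L$ choices succeed. Then $P_z^i(A_j)\le\gamma/L$ for $i<j$ and $z\in X$. The sets $B_j=A_j\setminus\bigcup_{l>j}A_l$ are disjoint, and $P_z^j(A_j\setminus B_j)\le\gamma$.

For each pattern $b$, independently choose $j(b)$ uniformly among its $q$ indices. Since the $B_j$ are disjoint,

$$\mathbb E\sum_b\sum_{z\in X}\sum_{b'\ne b}P_z^{j(b)}(B_{j(b')})\le\frac{m2^m}q=\gamma.$$

Fix a choice for which this sum is at most $\gamma$, and set $V=\sum_bW^{j(b)}\mathbf 1_{B_{j(b)}}\in\mathcal V$. Under $P_z^{j(b)}$, replacing $W^{j(b)}$ by $V$ removes at most $\gamma$ from the expectation and adds at most $\gamma$. So $b_z(P^{j(b)}V(z)-t_z)\ge\gamma$ for all $b$ and $z$. Thus $\mathscr PV$ $\gamma$-shatters $D+1$ points, which is impossible.

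The construction therefore fails at some $j$. Let $\nu_{X,t}$ be the corresponding measure $\nu^j$. It has mass at most $m^2L^2/\gamma$, and no pair with $\nu_{X,t}(W>0)\le m$ realizes $b^j$.

Set $\nu_X=\sum_{t\in\Gamma^X}\nu_{X,t}$, which has mass at most $(2/\gamma)^{cm}$. If $\mathcal W_X$ $3\gamma$-shattered $X$, we could round the thresholds to some $t\in\Gamma^X$. Every pattern would then be realized by a pair with $\nu_{X,t}(W>0)\le m$, a contradiction. ∎

### A.3 Proof of Lemma 6.1

Suppose a class of functions bounded by $b$ has $\log\mathcal N(\cdot,\varrho,n)\le E$. Symmetrization, Massart's lemma and McDiarmid's inequality show that, with probability at least $1-\xi'$, its uniform deviation is at most

$$2\varrho+cb\sqrt{(E+\log(2/\xi'))/n}.\tag{A.1}$$

A cover of $\mathcal Q_h^\diamond$ on $n|\mathcal A|$ pairs gives a cover of the functions $V_h^{\omega,\diamond}$ on $n$ states with the same radius. By Theorem 4.1, we can choose $n_\gamma$ of the stated order so that the square root in (A.1) is at most $H\gamma$ for sums of three such classes. Claim (a) follows with $b=H$ and $\varrho=40H^2\gamma$.

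For (b), note that $PV_{h+1}^{\omega,\diamond}=Q_h^{\omega',\diamond}-r_h^\omega$, where $\omega'$ is $\omega$ with its $h$-th kernel replaced by $P$. So the residuals $PV_{h+1}^{\omega,\diamond}(z_h)-V_{h+1}^{\omega,\diamond}(s_{h+1})$, which lie in $[-H,H]$, are covered at radius $cH^2\gamma$. Their squares are covered at radius $cH^3\gamma$. By (A.1) with $b=H^2$, the loss $\widehat L_h(P,V)$ is within $cH^3\gamma$ of

$$\|(P-P_h^\star)V\|_{L_2(\rho_h)}^2+\mathbb E\,\mathrm{Var}\big(V(s_{h+1})\mid z_h\big),$$

uniformly over $P\in\mathscr P$ and $V=V_{h+1}^{\omega,\diamond}$. This expression is minimized at $P_h^\star\in\mathscr P$. Subtracting the minimum proves (b).

Claim (c) follows from Lemma 5.1 and (A.1) with $b=1$. The bound on $\delta$ follows in the same way at scale $c\epsilon/H$, summed over the steps. Union bounds over $h$ cost only logarithms. ∎

### A.4 Proof of Lemma 6.2

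Let $y^t=d\rho^t/d\bar\rho\in[0,C]$ and $Y^t=C+\sum_{j<t}y^j$. Since $y\le2\log(1+y)$ on $[0,1]$,

$$\sum_t\frac{(y^t)^2}{Y^t}\le2C\sum_t\log\frac{Y^{t+1}}{Y^t}\le2C\log(1+T).$$

Also, $\sum_t\int(f^t)^2Y^t\,d\bar\rho\le T(T\Delta+CH^2)$. Apply the Cauchy–Schwarz inequality to $\sum_t\int|f^t|y^t\,d\bar\rho$ and divide by $T$. ∎

### A.5 Proof of Lemma 6.3

We drop the superscript $w$.

**Clipping is negligible.** Before clipping, the value at step $h$ is $u_h=r_h/H+P_h^\star v_{h+1}+\chi_h$. Given the parameters of the later steps, $\chi_h(z)$ is a centered Gaussian. Since $|v_{h+1}|\le2$, we have $\|\phi_{v_{h+1}}\|_2\le4$. So the variance of $\chi_h(z)$ is at most $17\sigma^2=1/(H\lambda)$.

Let $\bar q_h,\bar v_h\in[0,1]$ be the true values of $\pi$ under $r$, divided by $H$. Then $u_h-\bar q_h=P_h^\star(v_{h+1}-\bar v_{h+1})+\chi_h$, and clipping does not increase the distance to $\bar q_h$. Jensen's inequality and backward induction give, for every $z$,

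$$\mathbb E\cosh\big(\lambda(u_h-\bar q_h)(z)\big)\le e^{(H+1-h)\lambda/(2H)}\le e^{\lambda/2}.$$

The clipping correction $\kappa_h=q_h-u_h$ satisfies $|\kappa_h|\le(|u_h-\bar q_h|-1)_+$. Since $(|y|-1)_+^2\le2e^{-\lambda}\cosh(\lambda y)$ for $\lambda\ge1$,

$$\mathbb E\,\kappa_h(z)^2\le2e^{-\lambda/2}\le(\eta/H)^2.$$

**Moments along a trajectory.** Define

$$m_h=P_h^\star v_{h+1}(z_h),\qquad\zeta_h=v_{h+1}(s_{h+1})-m_h,\qquad e_h=q_h(z_h)-m_h=(r_h/H+\chi_h+\kappa_h)(z_h),$$

and let $\Sigma=\sum_h\mathbb E\zeta_h^2$. Given $w$, the $\zeta_h$ are martingale differences. Given the trajectory, the $\chi_h(z_h)$ are martingale differences in reverse order, and $\chi_h(z_h)$ is uncorrelated with $m_h$.

Write $G=G_1-12\eta G_2$, where $G_j=\sum_h[q_h(z_h)^j-v_h(s_h)^j]$. Telescoping gives

$$G_1=\sum_he_h-\sum_h\zeta_h-v_1(x).$$

Along a trajectory of $\pi$ we have $G_1=0$. Subtracting the expectation of this identity under $\pi$ from its expectation under $\pi^{\rm E}$ yields

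$$\mathbb EG_1\ge\big(J(\pi^{\rm E},r)-J(\pi,r)\big)/H-2\eta.\tag{A.2}$$

Next, $\|\sum_he_h\|_{L_2}\le1+1+\eta\le3$, so $\mathbb EG_1^2\le3(9+\Sigma+4)$. Since $|12\eta G_2|\le48\eta H\le1$,

$$\mathbb EG^2\le2\,\mathbb EG_1^2+2\le6\Sigma+80.\tag{A.3}$$

Finally, $\mathbb Ev_{h+1}(s_{h+1})^2=\mathbb Em_h^2+\mathbb E\zeta_h^2$, while $2\,\mathbb E[m_he_h]\le8/H$ and $\mathbb Ee_h^2\le9/H$. Telescoping $G_2$ gives

$$\mathbb EG_2\le\sum_h\mathbb E[2m_he_h+e_h^2]-\Sigma\le17-\Sigma.\tag{A.4}$$

Substitute (A.2)–(A.4) into $\mathbb EG_1-12\eta\,\mathbb EG_2-2\eta\,\mathbb EG^2$. The terms in $\Sigma$ cancel, and the remaining error is $(2+204+160)\eta=366\eta$. ∎
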